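# Vine Copula VAR with Unknown Margins: From Dated Ranks to Joint Forecast Inference in Large Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability of a joint event can be forecast by fitting a vine copula to the record of past marginal forecast surprises. Ng and Tao (2026) derived the sampling theory of this procedure for a stable VAR of fixed dimension with normal innovation margins. We remove both the normality and the fixed dimension. The margins may have any Hölder densities, and each equation may contain $d\le T^{1-\nu}$ regressors for any $\nu>0$, under fourth moments and without sparsity. We obtain a joint expansion of the vine estimate and the terminal margins, a positive semidefinite covariance estimator, and asymptotically exact intervals for event probabilities. The intervals have length of order $(d/T)^{1/2}$. A minimax bound matches this rate and excludes uniform consistency when $d$ is proportional to $T$. Ranking the stored transforms eliminates the variance cost of retaining them. The resulting copula estimator has the same normal limit with or without unit roots.

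**Keywords:** Vine copulas, Recursive estimation, Semiparametric inference, Increasing dimension, Joint-event forecasts.

**JEL Classification:** C14, C32, C53.

## 1 Introduction

A forecaster who reports the probability that employment and production will both fall needs a standard error for that probability. The event concerns a few variables, but their forecasts may draw on a large panel. The forecast errors may also be skewed or heavy tailed. We study inference in this situation when dependence is estimated from an *archive*: the probability integral transforms (PITs) of past outcomes under the marginal forecasts issued before those outcomes were seen. Such records are the basic objects of prequential analysis (Dawid, 1984).

Ng and Tao (2026) give the closest result. Their Theorem 3.1 is a joint central limit theorem for the archive-based vine estimate and the terminal VAR estimates. Historical estimation error enters through harmonically weighted location and scale moments. Their Theorem 3.2 converts this limit into an event interval. Both results assume normal margins, a fixed number of variables, and stability. Normality matters in practice. With Student $t_5$ innovations, they report 33.3% coverage for a nominal 95% interval at $T=4000$.

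We replace the fitted normal margin at each date by the empirical distribution of that date's regression residuals. Let $d$ be the number of regressors per equation, and let the innovation densities be Hölder continuous of order $\kappa\in(0,1]$. Theorem 3.1 gives the joint expansion for all $d\le T^{1-\nu}$. The harmonic weights survive, and they now multiply a nonparametric correction. The vine estimate is root-$T$ normal when $d\le T^{\kappa/(1+\kappa)-\nu}$, which permits almost $\sqrt T$ regressors for Lipschitz densities. Theorem 3.2 shows that the event interval is valid over the whole range $d\le T^{1-\nu}$. Proposition 3.1 shows that neither its rate nor the exponent one can be improved.

Ng and Tao also show that the archive has a larger limiting variance than a refit of all historical residuals. Theorem 3.3 removes this cost without revising any forecast. It suffices to rank each coordinate of the stored PITs before fitting the vine. The expansion of this estimator requires no stability condition.

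The proofs rest on three steps. First, a least-squares identity bounds the accumulated squared prediction error by $d\log T$, even when early regressions have fewer observations than coefficients. Second, we apply a concentration inequality to the integrated effect of each residual distribution on the copula score. This gives a smaller remainder than integrating a pointwise bound. Third, the terminal forecast is linearized using only a lower bound on the Gram matrix, so that fourth moments suffice when $d$ is close to $T$.

Several ingredients have precedents. The nonparametric correction is that of Genest, Ghoudi, and Rivest (1995), extended to sequential vine estimation by Hobæk Haff (2013). Harmonic weighting appears in West (1996), and Mason (1981) relates sequential ranks to ordinary ranks. The least-squares identity comes from Lai and Wei (1982) and Wei (1987). Oliveira (2016) shows that fourth moments control the lower tail of a Gram matrix of independent vectors. We separate the forecast state from the estimation error as in Beutner, Heinemann, and Smeekes (2021) and Ng and Tao (2026). The ranking argument uses an orthogonal score in the sense of Chernozhukov et al. (2018). Lee and Ma (2024) combine such scores with sequentially learned nuisance functions in a treatment-effect problem.

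Earlier semiparametric copula theory uses one common marginal fit. Chen and Fan (2006), Chan et al. (2009), and Omelka, Hudecová, and Neumeyer (2019) study ranks of residuals from a first stage of fixed dimension. Chen, Xiao, and Wang (2022) filter nonstationary components, and Nagler, Krüger, and Min (2022) treat prediction from stationary vines. Gauss and Nagler (2025) let the vine itself grow with independent observations, a regime complementary to ours. Mammen (1996) and Chen and Lockhart (2001) analyze residual distributions in regressions with many parameters. Our problem involves a whole sequence of such distributions, built from lagged regressors and followed by a forecast at a random state.

Section 2 describes the model and estimators, Section 3 states the results, and Section 4 concludes. The appendices contain all proofs.

## 2 Model and Estimation

The VAR may change with $T$. The law of the innovations that define the event does not. Constants $c,C>0$ are independent of $T$, and norms are Euclidean or operator norms. We write $\widetilde O_p(a_T)$ for $O_p\{a_T(\log T)^C\}$ with some $C$.

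### 2.1 A large VAR and a conditional event

Let $y_t\in\mathbb R^N$ follow a VAR with an intercept and a fixed number $p$ of lags. The first $n$ coordinates are the targets, with $n$ fixed. Put $L_t=(y_{t-1}',\ldots,y_{t-p}')'$, $x_t=(1,L_t')'$, and $d=1+Np$, so that

$$
y_{it}=x_t'\beta_i+\varepsilon_{it}. \tag{2.1}
$$

The slope part of $\beta_i$ is $\beta_i^L$. The process is adapted to a filtration $(\mathcal F_t)$.

**Assumption 1 (Margins and dimension).** For some $\nu>0$ and all large $T$, $d\le T^{1-\nu}$. The vectors $\varepsilon_t$ are iid, and $\varepsilon_t$ is independent of $\mathcal F_{t-1}$. For $i\le n$, $\varepsilon_{it}$ has a fixed unknown distribution $F_i$ with mean zero, finite variance, and a density satisfying

$$
|f_i(e)-f_i(e')|\le C|e-e'|^\kappa\quad\text{on }\mathbb R,\qquad 0<\kappa\le1.
$$

Moreover, $\|\beta_i\|\le C$ for $i\le n$, and $E\|x_t\|^2\le T^C$ for $1\le t\le T+1$.

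This assumption allows unit roots. In fixed dimension, its last condition holds whenever the companion matrix $\mathcal A$ has spectral radius at most one and the initial values and innovations are square integrable.

**Assumption 2 (Stability).** For some $\varrho<1$, $\|\mathcal A^j\|\le C\varrho^j$ for all $j\ge0$. The process is the causal stationary solution, $E\varepsilon_t=0$, and $\|Ey_t\|_\infty\le C$. Every unit vector $v$ satisfies $E(v'\varepsilon_t)^2\ge c$ and $E(v'\varepsilon_t)^4\le C$.

The model of Ng and Tao satisfies both assumptions with $N=n$ and $\kappa=1$. So does its Student $t_5$ version. Write $\Sigma$ for the covariance of the $n$ target innovations. Under Assumption 2, let $\mu=EL_t$ and $\Sigma_L=\operatorname{Var}(L_t)$.

For $i\le n$, put $U_{it}=F_i(\varepsilon_{it})$ and $Z_{it}=\Phi^{-1}(U_{it})$. The law of $U_t$ is a copula with parameter $\theta_0$. Fix thresholds $c_1,\ldots,c_n$, signs $\mathsf s_i\in\{-1,1\}$, and a nonempty set $\mathcal I\subseteq\{1,\ldots,n\}$. The target of inference is

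$$
p_{T+1}=P(\mathsf s_iy_{i,T+1}\le\mathsf s_ic_i,\ i\in\mathcal I\mid\mathcal F_T)=\Pi(\theta_0,u_T), \tag{2.2}
$$

where

$$
\Pi(\theta,u)=P_\theta(\mathsf s_iU_i\le\mathsf s_iu_i,\ i\in\mathcal I),\qquad
u_{i,T}=F_i(e_{i,T}),\qquad e_{i,T}=c_i-x_{T+1}'\beta_i .
$$

### 2.2 Recursive empirical margins and the archive

After $m$ observations, compute

$$
V_m=I+\sum_{s\le m}x_sx_s',\qquad
\widehat\beta_{i,m}=V_m^{-1}\sum_{s\le m}x_sy_{is}.
$$

The identity matrix keeps the early regressions well defined. The marginal forecast for date $m+1$ is

$$
\widehat F_{i,m+1}(y)=\frac1{m+1}\Big[\frac12+\sum_{s\le m}
\mathbf 1\{y_{is}-x_s'\widehat\beta_{i,m}\le y-x_{m+1}'\widehat\beta_{i,m}\}\Big]. \tag{2.3}
$$

Choose any training length $b=b_T$ with $1\le b=o(T)$, and put $T_0=T-b$. The archive consists of

$$
\widehat U_{it}=\widehat F_{i,t}(y_{it}),\qquad
\widehat Z_{it}=\Phi^{-1}(\widehat U_{it}),\qquad b<t\le T.
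$$

Each entry is a dated rank. It locates a new forecast error among the residuals that were available when the forecast was issued.

### 2.3 Fixed vine and sequential fit

We use the pair-copula construction of Aas et al. (2009) and number the retained edges $j$ in tree order.

**Assumption 3 (Vine specification).** The copula of $U_t$ is a simplified regular vine with fixed structure, truncation depth, and pair families. Pair densities are positive on $(0,1)^2$. Edge $j$ has its own finite-dimensional parameter $\theta_j\in\Theta_j$. The set $\Theta=\prod_j\Theta_j$ is compact, and the fixed vector $\theta_0$ lies in its interior.

No copula model is imposed on the other $N-n$ innovations. Let $\ell_j(\theta_{\le j},z)$ be the log pair density of edge $j$, evaluated at the conditional transforms generated from $\Phi(z_1),\ldots,\Phi(z_n)$. With measurable selections, define

$$
\widehat\theta_j\in\arg\max_{\vartheta\in\Theta_j}\sum_{t>b}\ell_j(\widehat\theta_{<j},\vartheta,\widehat Z_t). \tag{2.4}
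$$

The forecast is $\widehat p_{T+1}=\Pi(\widehat\theta,\widehat u)$, where $\widehat u_i=\widehat F_{i,T+1}(c_i)$.

## 3 Inference for Joint Forecasts with Unknown Margins

We begin with the correction for an unknown margin. We then state the joint limit and the event interval, and finally consider the ranked archive.

### 3.1 Scores and regularity

Let $g(\theta,z)$ stack the edge scores $\partial_{\theta_j}\ell_j$, and put $J=E\,\partial_\theta g(\theta_0,Z_t)$.

**Assumption 4 (Identification and curvature).** For each $j$, the function $\vartheta\mapsto E\ell_j(\theta_{<j,0},\vartheta,Z_t)$ is uniquely maximized over $\Theta_j$ at $\theta_{j,0}$, and its Hessian there is negative definite.

**Assumption 5 (Smoothness in normal scores).** On a neighborhood of $\Theta$, the derivatives $\partial_\theta^\alpha\partial_z^\gamma\ell_j$ with $|\gamma|\le2$ and $|\alpha|+|\gamma|\le3$ are continuous and bounded by $C(1+\|z\|)^C$.

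Assumptions 3–5 are Assumptions 2–4 of Ng and Tao, who verify them for Gaussian and positive Clayton vines. They imply that $Eg(\theta_0,Z_t)=0$ and that the block triangular matrix $J$ is invertible. We need no further condition on the copula.

The sensitivity of the score to margin $i$ at the point $x$ is

$$
B_i(\theta,x)=E_\theta\{\partial_{z_i}g(\theta,Z)\mid Z_i=x\}.
$$

Define $W_i$ by $\partial_xW_i(\theta,x)=-B_i(\theta,x)$ and $\int W_i(\theta,x)\phi(x)\,dx=0$, and set

$$
W(\theta,z)=\sum_{i\le n}W_i(\theta,z_i),\qquad \psi=g+W .
$$

We omit the argument $\theta$ when it equals $\theta_0$. By construction,

$$
E\{\partial_{z_i}\psi(Z_t)\mid Z_{it}\}=0. \tag{3.1}
$$

### 3.2 The joint limit in increasing dimension

The leverage of the forecast state is $\lambda_T=(L_{T+1}-\mu)'\Sigma_L^{-1}(L_{T+1}-\mu)$. The limit depends on the state through $\varsigma_T=(e_T,\lambda_T/d,1/d)$. This vector is tight, and its law is constant if the VAR does not change with $T$. Define

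$$
\Delta_T=\begin{pmatrix}\widehat\theta-\theta_0\\ d^{-1/2}(\widehat u-u_T)\end{pmatrix},\qquad
\xi_t(u)=\begin{pmatrix}-J^{-1}\psi(Z_t)\\ d^{-1/2}(\mathbf 1\{U_{it}\le u_i\}-u_i)_{i\le n}\end{pmatrix}.
$$

With $\Sigma_W=E\{W(Z_t)W(Z_t)'\}$ and $D_f=\operatorname{diag}\{f_i(e_{i,T})\}$, the joint covariance is

$$
\mathcal W(\varsigma_T)=E\{\xi_t(u)\xi_t(u)'\}\big|_{u=u_T}
+\begin{pmatrix}J^{-1}\Sigma_WJ^{-\prime}&0\\0&(\lambda_T/d)D_f\Sigma D_f\end{pmatrix}. \tag{3.2}
$$

The function $\mathcal W$ is fixed and continuous. In the last matrix, the upper block is the cost of dated transforms and the lower block is the cost of estimating the terminal slopes.

**Theorem 3.1 (Joint inference with unknown margins).** *Let Assumptions 1–5 hold, and put $h_{T,s}=\sum_{m=\max(b,s)}^{T-1}m^{-1}$.*

*(i) The vine estimate is consistent and satisfies*

$$
\widehat\theta-\theta_0=-\frac{J^{-1}}T\sum_{s=1}^T\{g(Z_s)+h_{T,s}W(Z_s)\}
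+o_p(T^{-1/2})+\widetilde O_p\{(d/T)^{(1+\kappa)/2}\}. \tag{3.3}
$$

*For $i\le n$ and every bounded nonrandom sequence $v$,*

$$
v'(\widehat\beta^L_{i,T}-\beta_i^L)=\frac1T\sum_{s=1}^Tv'\Sigma_L^{-1}(L_s-\mu)\varepsilon_{is}+\widetilde O_p(d/T). \tag{3.4}
$$

*Uniformly in $e\in\mathbb R$, the terminal margin error is $O_p\{(d/T)^{1/2}\}$ and*

$$
\begin{aligned}
\widehat F_{i,T+1}(x_{T+1}'\beta_i+e)-F_i(e)
={}&\frac1T\sum_{s=1}^T\big[\mathbf 1\{\varepsilon_{is}\le e\}-F_i(e)\big]\\
&-\frac{f_i(e)}T\sum_{s=1}^T(L_{T+1}-\mu)'\Sigma_L^{-1}(L_s-\mu)\varepsilon_{is}
+o_p\{(d/T)^{1/2}\}.
\end{aligned} \tag{3.5}
$$

*(ii) The estimator $\widehat{\mathcal W}_T$ in (3.7) is positive semidefinite, and $\widehat{\mathcal W}_T-\mathcal W(\varsigma_T)\to_p0$.*

*(iii) Suppose also that $d\le T^{\kappa/(1+\kappa)-\nu}$. Along any subsequence on which $\varsigma_T\Rightarrow\varsigma$,*

$$
(\sqrt T\Delta_T,\varsigma_T)\Longrightarrow(\mathcal W(\varsigma)^{1/2}\mathcal N,\varsigma), \tag{3.6}
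$$

*where $\mathcal N$ is standard normal and independent of $\varsigma$. In particular, $\sqrt T(\widehat\theta-\theta_0)\Rightarrow N(0,V_{\rm ar})$, where*

$$
V_{\rm ar}=J^{-1}\big[E\{\psi(Z_t)\psi(Z_t)'\}+\Sigma_W\big]J^{-\prime}.
$$

An observation enters every later residual distribution, with mass of order $1/m$ at date $m+1$. Its effect on the expected score is proportional to $W(Z_s)$, and summing over dates produces $h_{T,s}$. The historical slope errors cancel to first order. Their higher-order effect is the last term of (3.3).

For a Gaussian vine, each score coordinate is a constant plus $z'Hz$ with $H$ symmetric. If $R=EZ_tZ_t'$, the corresponding coordinate of $W_i(x)$ is $-(HR)_{ii}(x^2-1)$. This is the scale correction of Ng and Tao. Hence $V_{\rm ar}$ equals their copula covariance, and ignorance of the margins has no first-order cost for $\theta$ in that case.

For a feasible covariance, set

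$$
\widehat J=\frac1{T_0}\sum_{t>b}\partial_\theta g(\widehat\theta,\widehat Z_t),\qquad
\widehat\Sigma_W=\frac1{T_0}\sum_{t>b}W(\widehat\theta,\widehat Z_t)W(\widehat\theta,\widehat Z_t)'.
$$

Form $\widehat\xi_t$ by substituting $\widehat J$, $\psi(\widehat\theta,\widehat Z_t)$, $\widehat U_t$, and $\widehat u$ in $\xi_t(u)$. Let $\widehat\Sigma$ be the second-moment matrix of the terminal residuals. With $\bar x_T=T^{-1}\sum_{s\le T}x_s$ and $\varpi=(d/T)^{1/4}$, put

$$
\widehat\lambda=T(x_{T+1}-\bar x_T)'V_T^{-1}(x_{T+1}-\bar x_T),\qquad
\widehat D_f=\operatorname{diag}\Big\{\frac{\widehat F_{i,T+1}(c_i+\varpi)-\widehat F_{i,T+1}(c_i-\varpi)}{2\varpi}\Big\}.
$$

The estimator is

$$
\widehat{\mathcal W}_T=\frac1{T_0}\sum_{t>b}\widehat\xi_t\widehat\xi_t'
+\begin{pmatrix}\widehat J^{-1}\widehat\Sigma_W\widehat J^{-\prime}&0\\0&(\widehat\lambda/d)\widehat D_f\widehat\Sigma\widehat D_f\end{pmatrix}. \tag{3.7}
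$$

If $\widehat J$ is singular, set $\widehat{\mathcal W}_T=I$.

### 3.3 A confidence interval at the realized state

**Assumption 6 (Event nondegeneracy).** For $i\in\mathcal I$, $f_i>0$ on $\mathbb R$. In addition, $N/(1+\|\varepsilon_t\|^2)=O_p(1)$.

The second condition is automatic for bounded $N$. In large systems it excludes a nonvanishing chance that nearly all innovations are close to zero together. Define

$$
\widehat\nabla=\begin{pmatrix}\partial_\theta\Pi(\widehat\theta,\widehat u)\\ \sqrt d\,\partial_u\Pi(\widehat\theta,\widehat u)\end{pmatrix},\qquad
\widehat\tau_T^2=\widehat\nabla'\widehat{\mathcal W}_T\widehat\nabla .
$$

**Theorem 3.2 (Event inference in large systems).** *Under Assumptions 1–6, and thus for all $d\le T^{1-\nu}$,*

$$
\frac{\sqrt T(\widehat p_{T+1}-p_{T+1})}{\widehat\tau_T}\Longrightarrow N(0,1).
$$

*For $0<\alpha<1$, the interval $\widehat p_{T+1}\pm z_{1-\alpha/2}\widehat\tau_T/\sqrt T$ contains $p_{T+1}$ with probability tending to $1-\alpha$. Both $\widehat\tau_T/\sqrt d$ and its reciprocal are $O_p(1)$.*

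The theorem does not need the dimension restriction of Theorem 3.1(iii). The higher-order copula error in (3.3) is smaller than the forecast's standard error by a factor $(d/T)^{\kappa/2}$, up to logarithms. One interval therefore serves for both fixed and increasing dimension. Coverage refers to repeated samples, with the target evaluated at each sample's own terminal state.

**Proposition 3.1 (Optimal rate and dimension).** *For every $N\ge3$ and $T\ge1$, there is a finite family of Gaussian VAR(1) models with the following properties. Apart from the bound on $d$, the models satisfy Assumptions 1–6 with $n=2$ and universal constants. For the event $\{y_{1,T+1}\le0,\ y_{2,T+1}\le0\}$, every estimator $\check p$ based on $y_0,\ldots,y_T$ satisfies*

$$
\max E(\check p-p_{T+1})^2\ge c\min(1,d/T),
$$

*where the maximum is over the family and $c>0$ is universal.*

Since probabilities are bounded, no estimator is uniformly consistent when $d/T$ stays away from zero.

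### 3.4 Ranking and the variance cost of the archive

For each $i$, rank $\widehat U_{i,b+1},\ldots,\widehat U_{iT}$, breaking ties by date. If date $t$ has rank $j$, put $\widetilde Z_{it}=\Phi^{-1}\{j/(T_0+1)\}$. Let $\widetilde\theta$ solve (2.4) with $\widetilde Z_t$ in place of $\widehat Z_t$. This estimator uses only the stored PITs.

**Theorem 3.3 (The ranked archive).** *Under Assumptions 1 and 3–5, without Assumption 2,*

$$
\widetilde\theta-\theta_0=-\frac{J^{-1}}T\sum_{s=1}^T\psi(Z_s)+o_p(T^{-1/2})+\widetilde O_p\{(d/T)^{(1+\kappa)/2}\}. \tag{3.8}
$$

*If $d\le T^{\kappa/(1+\kappa)-\nu}$, then*

$$
\sqrt T(\widetilde\theta-\theta_0)\Longrightarrow N(0,\ V_{\rm ar}-J^{-1}\Sigma_WJ^{-\prime}).
$$

*Under their respective assumptions, Theorem 3.1(ii)–(iii) and Theorem 3.2 hold for $\widetilde\theta$ once the terms containing $\Sigma_W$ and $\widehat\Sigma_W$ are deleted.*

The influence function in (3.8) is that of the sequential estimator based on ranks of the unobserved innovations (Hobæk Haff, 2013). The reason is that ranking makes $\sum_tW(\widetilde Z_t)$ nonrandom and negligible. The vine fit then effectively uses the score $\psi$, which by (3.1) is insensitive to marginal errors to first order.

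## 4 Conclusion

Joint inference from dated transforms requires neither normal margins nor a VAR of fixed dimension. Recursive empirical margins give valid event intervals of optimal order with up to $T^{1-\nu}$ regressors. Ranking the archive removes its additional variance and frees the copula expansion from stability.

Some restrictions remain. The target vine is fixed and correctly specified, and the event interval still requires stability. We do not claim that the dimension bound for root-$T$ normality of the copula estimate is optimal. When the margins are known to be normal, a parametric interval can be shorter. All coverage statements are asymptotic, and we report no simulations.

# Appendices

Throughout, $T$ is large, $E_{t-1}$ is expectation given $\mathcal F_{t-1}$, and $\mathcal L$ denotes a factor $C(\log T)^C$ that may change between occurrences. Put

$$
\Lambda=d\log T,\qquad r_T=T(d/T)^{(1+\kappa)/2},\qquad\text{so that}\quad d\le r_T\le T^{1-\nu/2}.
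$$

We write $q=\Phi^{-1}$, $\underline u=\min(u,1-u)$, and $\iota=(1,0,\ldots,0)'$. The projection of a real number $x$ on $[-1,1]$ is $[x]_1$.

## A Recursive Margins and the Score Expansion

We first bound the conditional sensitivities and the recursive regression errors. We then linearize each dated margin and add the effects. Assumption 2 is not used in this appendix.

### A.1 Conditional sensitivities

**Lemma A.1 (Polynomial bounds).** *The functions $B_i$ and $W_i$ are continuous in $(\theta,x)$. Uniformly on $\Theta$, $W_i$, $B_i$, and $\partial_xB_i$ are bounded by $C(1+|x|)^C$. The map $\Pi$ is continuously differentiable at interior points, and $\mathsf s_i\partial_{u_i}\Pi>0$ for $i\in\mathcal I$.*

*Proof.* The density of $Z$ is $p_\theta(z)=\exp\{\sum_j\ell_j(\theta_{\le j},z)\}\prod_i\phi(z_i)$. By Assumption 5, the gradient of $\log p_\theta$ is bounded by $C(1+\|z\|)^r$ for some $r\ge1$. Hence $p_\theta\ge cp_\theta(z)$ on the ball of radius $(1+\|z\|)^{-r}$ around $z$. Each margin is standard normal. Projecting on the largest coordinate shows that this ball has probability at most $C\phi(\|z\|_\infty)$. Therefore

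$$
p_\theta(z)+\|\partial_{(\theta,z)}p_\theta(z)\|\le C(1+\|z\|)^C\phi(\|z\|_\infty). \tag{A.1}
$$

Splitting the integral at $\|z_{-i}\|_\infty=|z_i|$ gives, for each fixed $j$,

$$
\int(1+\|z\|)^j\phi(\|z\|_\infty)\,dz_{-i}\le C(1+|z_i|)^{j+n}\phi(z_i).
$$

Now $B_i(\theta,z_i)\phi(z_i)=\int\partial_{z_i}g(\theta,z)\,p_\theta(z)\,dz_{-i}$. The bounds above permit differentiation under the integral and give the claims for $B_i$, $\partial_xB_i$, and hence $W_i$. They also permit differentiation of $\Pi$, with continuous derivatives. Finally, $\mathsf s_i\partial_{u_i}\Pi$ is the integral of the positive density over a face of the event, divided by $\phi\{q(u_i)\}$. ∎

We also use an elementary bound for $q$. Let $\chi(x)=\min(x,x^2)$ for $x\ge0$. Then $\chi(x+y)\le4\{\chi(x)+\chi(y)\}$, and $\min(1,x)^2\le\chi(x)\le x^j$ for $1\le j\le2$. Mills' ratio gives $q'(u)\le C/\underline u$ and $|q''(u)|\le C/\underline u^2$. For $u,u^*\in[T^{-2},1-T^{-2}]$ and $x=|u^*-u|/\underline u$, it follows that

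$$
|q(u^*)-q(u)|\le\mathcal L\min(1,x),\qquad
|q(u^*)-q(u)-q'(u)(u^*-u)|\le\mathcal L\chi(x). \tag{A.2}
$$

To see this, use Taylor's theorem when $x\le1/2$ and the bound $|q|\le\mathcal L$ otherwise.

### A.2 Recursive regression errors

Fix $i\le n$ and drop it from $\beta$, $F$, and $f$. Define

$$
\delta_m=\widehat\beta_m-\beta,\quad Q_m=\delta_m'V_m\delta_m,\quad
a_t=x_t'\delta_{t-1},\quad l_t=x_t'V_{t-1}^{-1}x_t .
$$

The margin issued after date $m$ shifts innovation $s$ by $v_{s,m}=(x_s-x_{m+1})'\delta_m$. Put

$$
\bar v_m=\frac1m\sum_{s\le m}v_{s,m},\qquad \alpha_m^2=\frac1m\sum_{s\le m}v_{s,m}^2 .
$$

**Lemma A.2 (Accumulated prediction error).** *We have*

$$
\max_{m\le T}EQ_m+E\sum_{t\le T}\frac{a_t^2}{1+l_t}\le C\Lambda,\qquad
\sum_{1\le m<T}\min(1,\alpha_m)^{1+\kappa}=\widetilde O_p(r_T).
$$

*Proof.* Since $V_t\delta_t=V_{t-1}\delta_{t-1}+x_t\varepsilon_{it}$, the Sherman–Morrison formula gives the recursion of Lai and Wei (1982):

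$$
Q_t=Q_{t-1}+\frac{-a_t^2+2a_t\varepsilon_{it}+l_t\varepsilon_{it}^2}{1+l_t},\qquad Q_0=\|\beta\|^2 .
$$

All terms are integrable by induction, because $a_t^2\le l_tQ_{t-1}$. The cross term has mean zero. Also,

$$
E\sum_{t\le T}\frac{l_t}{1+l_t}\le E\log\det V_T\le d\log\Big(1+\sum_{t\le T}E\|x_t\|^2\Big)\le C\Lambda .
$$

Summing the recursion proves the first claim. Next,

$$
\alpha_m^2\le2Q_m/m+2a_{m+1}^2,\qquad \min(1,a_t^2)\le2(a_t^2+l_t)/(1+l_t).
$$

Thus $E\sum_{m<T}\min(1,\alpha_m^2)\le C\Lambda\log T$, and Hölder's inequality gives the second claim. ∎

The shifts depend on the innovations being shifted. The next bound is therefore uniform over coefficients.

**Lemma A.3 (Shifted innovations).** *Let $w:\mathbb R\to[0,1]$ be a nonrandom monotone function, possibly depending on $T$, and fix $C_0$. For nonrandom $\gamma,\gamma^*\in\mathbb R^d$, put $D_s=w(\varepsilon_{is}-x_s'\gamma)-w(\varepsilon_{is}-x_s'\gamma^*)$. With probability tending to one, simultaneously for $m\le T$ and $\|\gamma\|,\|\gamma^*\|\le T^{C_0}$,*

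$$
\Big|\sum_{s\le m}(D_s-E_{s-1}D_s)\Big|\le C\Big\{\Big(\Lambda\sum_{s\le m}E_{s-1}D_s^2\Big)^{1/2}+\Lambda\Big\}.
$$

*Proof.* Take $w$ nondecreasing. For a large $C_1$, $\max_s\|x_s\|\le T^{C_1}$ with probability tending to one. Cover the coefficient ball by a $T^{-C_1-1}$-net with at most $e^{C\Lambda}$ points. If $\gamma_0,\gamma_0^*$ are the net points nearest to $\gamma,\gamma^*$, then $D_s^-\le D_s\le D_s^+$ on that event, where

$$
D_s^\pm=w(\varepsilon_{is}-x_s'\gamma_0\pm1/T)-w(\varepsilon_{is}-x_s'\gamma_0^*\mp1/T).
$$

A Hölder density is bounded, so $E_{s-1}(D_s^+-D_s^-)\le C/T$. Replacing $D_s$ by either bracket changes the summed conditional first and second moments by at most $C$.

For a martingale $M$ with increments bounded by two and predictable variation $\langle M\rangle$, Freedman's (1975) inequality states that

$$
P(|M_m|\ge x,\ \langle M\rangle_m\le j)\le2\exp\{-x^2/(2j+4x)\}.
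$$

Apply it to the centered brackets with $x=C\{(j\Lambda)^{1/2}+\Lambda\}$. A union bound over pairs of net points and integers $1\le j,m\le T$ completes the proof. ∎

### A.3 Linearization of the dated margins

Let $\mathbb F_m$ be the empirical distribution of $\varepsilon_{i1},\ldots,\varepsilon_{im}$, and put

$$
G_m(e)=\frac1m\sum_{s\le m}\mathbf 1\{\varepsilon_{is}\le e+v_{s,m}\}.
$$

By (2.3), $\widehat F_{i,m+1}(x_{m+1}'\beta+e)$ differs from $G_m(e)$ by at most $1/m$. Hölder continuity gives

$$
|F(e+v)-F(e)-f(e)v|\le C|v|^{1+\kappa},\qquad
f(e)\le C\underline u^{\kappa/(1+\kappa)}\quad\text{for }u=F(e). \tag{A.3}
$$

The second bound holds because $f\ge f(e)/2$ within distance $cf(e)^{1/\kappa}$ on both sides of $e$.

Since $\|\delta_m\|^2\le Q_m$, all $\|\delta_m\|$ and $|a_{m+1}|$ with $m\le T$ are bounded by a fixed power of $T$ with probability tending to one. Apply Lemma A.3 with $w=\mathbf 1\{\cdot\le0\}$, $\gamma=\delta_m+(e-a_{m+1})\iota$, and $\gamma^*=e\iota$. The conditional second moments are $|F(e+v_{s,m})-F(e)|$. With probability tending to one, for all $m\le T$ and $|e|\le T$,

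$$
|G_m(e)-\mathbb F_m(e)-f(e)\bar v_m|\le C\big[\alpha_m^{1+\kappa}+\Lambda/m+\{f(e)\alpha_m\Lambda/m\}^{1/2}\big]. \tag{A.4}
$$

Almost surely, $\widehat Z_{it}=\zeta_t(U_{it})$ for the $\mathcal F_{t-1}$-measurable function

$$
\zeta_t(u)=q\big[\widehat F_{i,t}\{x_t'\beta+F^{-1}(u)\}\big],\qquad|\zeta_t|\le\log T .
$$

Its squared error and its first-order effect on the score are

$$
\rho_{it}=\int_0^1\{\zeta_t(u)-q(u)\}^2du,\qquad
\mathsf m_{it}=\int_0^1B_i\{q(u)\}\{\zeta_t(u)-q(u)\}\,du .
$$

**Lemma A.4 (Harmonic linearization).** *We have $\sum_{t>b}\rho_{it}=\widetilde O_p(r_T)$. For a constant vector $K_i$,*

$$
\sum_{t>b}\mathsf m_{it}=\sum_{s=1}^Th_{T,s}W_i(Z_{is})+K_i\sum_{m=b}^{T-1}[\bar v_m]_1+\widetilde O_p(r_T).
$$

*Proof.* Let $\mathcal U=[1/T,1-1/T]$ and

$$
\Omega_m=\min(1,\alpha_m)^{1+\kappa}+\frac\Lambda m+\int_{\mathcal U}\frac{[\mathbb F_m\{F^{-1}(u)\}-u]^2}{\underline u^2}\,du .
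$$

The integral has expectation at most $C(\log T)/m$. Lemma A.2 therefore gives $\sum_{m<T}\Omega_m=\widetilde O_p(r_T)$. Define

$$
\pi(u)=B_i\{q(u)\}q'(u),\qquad
w(x)=\int_{\mathcal U}\pi(u)\mathbf 1\{x\le F^{-1}(u)\}\,du,\qquad
K_i=\int_0^1\pi(u)f\{F^{-1}(u)\}\,du .
$$

On $\mathcal U$, $\|\pi(u)\|\le\mathcal L/\underline u$, so $\|w\|\le\mathcal L$. The integral defining $K_i$ converges by (A.3). We show that, with probability tending to one, for all $1\le m<T$,

$$
\rho_{i,m+1}+\Big\|\mathsf m_{i,m+1}-\frac1m\sum_{s\le m}\{w(\varepsilon_{is})-Ew(\varepsilon_{i1})\}-K_i[\bar v_m]_1\Big\|\le\mathcal L\Omega_m . \tag{A.5}
$$

If $\alpha_m>1$, the left side is at most $\mathcal L$ and $\Omega_m\ge1$. We may thus assume $\alpha_m\le1$, in which case $[\bar v_m]_1=\bar v_m$.

*Size of the margin error.* For $u\in\mathcal U$ and $e=F^{-1}(u)$, Chebyshev's inequality gives $|e|\le C\sqrt T$. Put $\eta_m(u)=\widehat F_{i,m+1}(x_{m+1}'\beta+e)-u$. By (A.3) and (A.4),

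$$
|\eta_m(u)|\le|\mathbb F_m(e)-u|+C\underline u^{\kappa/(1+\kappa)}\alpha_m+C(\alpha_m^{1+\kappa}+\Lambda/m).
$$

Divide by $\underline u$ and apply $\chi(x)\le x^j$ to the three terms with $j=2$, $1+\kappa$, and $1$, respectively. This gives

$$
\int_{\mathcal U}\chi\{|\eta_m(u)|/\underline u\}\,du\le\mathcal L\Omega_m .
$$

The complement of $\mathcal U$ contributes at most $\mathcal L/T$ to $\rho_{i,m+1}$ and to $\mathsf m_{i,m+1}$. Hence (A.2) gives $\rho_{i,m+1}\le\mathcal L\Omega_m$. It also shows that $\mathsf m_{i,m+1}$ is within $\mathcal L\Omega_m$ of

$$
\int_{\mathcal U}\pi(u)[G_m\{F^{-1}(u)\}-u]\,du=\frac1m\sum_{s\le m}w(\varepsilon_{is}-v_{s,m})-Ew(\varepsilon_{i1}). \tag{A.6}
$$

*Mean and variance of a shift.* For nonrandom $v$,

$$
Ew(\varepsilon_{i1}-v)-Ew(\varepsilon_{i1})=\int_{\mathcal U}\pi(u)[F\{F^{-1}(u)+v\}-u]\,du .
$$

By (A.3), this differs from $K_iv$ by at most $\mathcal L\{|v|^{1+\kappa}+|v|T^{-\kappa/(1+\kappa)}\}$. Young's inequality bounds that difference by $\mathcal L(|v|^{1+\kappa}+1/T)$.

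Splitting a coordinate of $\pi$ into positive and negative parts writes the corresponding coordinate of $w$ as $w^+-w^-$. Both functions are monotone and bounded by $\mathcal L$. The indicator in their definition equals $\mathbf 1\{F(x)\le u\}$ for almost every $u$. Thus, when $u=F(x)\in\mathcal U$,

$$
|w^\pm(x-v)-w^\pm(x)|\le\mathcal L\min\{1,|F(x-v)-u|/\underline u\}.
$$

Square this bound and integrate, using (A.3) and $\chi$ as before. We obtain

$$
E\{w^\pm(\varepsilon_{i1}-v)-w^\pm(\varepsilon_{i1})\}^2\le\mathcal L(|v|^{1+\kappa}+1/T).
$$

*Concentration and summation.* Apply Lemma A.3 to the rescaled functions $w^\pm$, with $\gamma=\delta_m-a_{m+1}\iota$ and $\gamma^*=0$. The mean and variance bounds give

$$
\Big\|\frac1m\sum_{s\le m}\{w(\varepsilon_{is}-v_{s,m})-w(\varepsilon_{is})\}-K_i\bar v_m\Big\|\le\mathcal L(\alpha_m^{1+\kappa}+\Lambda/m).
$$

Together with (A.6), this proves (A.5).

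Sum (A.5) over $b\le m<T$. Observation $s$ receives weight $h_{T,s}\le1+\log T$. Since $\pi=-(W_i\circ q)'$, the variable $w(\varepsilon_{is})$ equals, up to a constant, $W_i\circ q$ evaluated at the projection of $U_{is}$ on $\mathcal U$. The iid centered variables $w(\varepsilon_{is})-Ew(\varepsilon_{i1})-W_i(Z_{is})$ therefore have second moments at most $\mathcal L/T$. Their weighted sum is $\widetilde O_p(1)$. ∎

### A.4 The sequential score system

We now restore the index $i$ on $\bar v_m$.

**Proposition A.1 (Recursive score expansion).** *We have $\sum_{t>b}\|\widehat Z_t-Z_t\|^2=\widetilde O_p(r_T)$ and*

$$
\sum_{t>b}g(\widehat Z_t)=\sum_{t>b}g(Z_t)+\sum_{s=1}^Th_{T,s}W(Z_s)+\sum_{i\le n}K_i\sum_{m=b}^{T-1}[\bar v_{i,m}]_1+\widetilde O_p(r_T).
$$

*Proof.* Splitting at $\|Z_t\|_\infty=\log T$ gives, for every fixed $j$,

$$
E_{t-1}\{(\log T+\|Z_t\|)^j\|\widehat Z_t-Z_t\|^2\}\le\mathcal L\sum_i\rho_{it}+T^{-2}. \tag{A.7}
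$$

The right sides sum to $\widetilde O_p(r_T)$. We use two standard consequences of stopping a predictable sum before it crosses a level. A sum of nonnegative variables is $O_p(r)$ if the sum of their conditional means is $O_p(r)$. A martingale is $O_p(\sqrt r)$ if its predictable variation is $O_p(r)$.

The first fact proves the first claim. It also bounds the summed second-order Taylor remainders of $g(\widehat Z_t)$ around $Z_t$ by $\widetilde O_p(r_T)$. The first-order term $\partial_{z_i}g(Z_t)(\widehat Z_{it}-Z_{it})$ has conditional mean $\mathsf m_{it}$. By (A.7) and the second fact, its centered sum is $\widetilde O_p(\sqrt{r_T})$. Now apply Lemma A.4. ∎

**Lemma A.5 (Solving the score equations).** *Let random vectors $Z_t^*$ satisfy $\|Z_t^*\|_\infty\le\log T$ and $\sum_{t>b}\|Z_t^*-Z_t\|^2=\widetilde O_p(r_T)$. Let $\theta^*$ solve (2.4) with these inputs. Then $\theta^*\to_p\theta_0$, $T_0^{-1}\sum_{t>b}\partial_\theta g(\theta^*,Z_t^*)\to_pJ$, and, with probability tending to one,*

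$$
\theta^*-\theta_0=-\{J^{-1}+o_p(1)\}\frac1T\sum_{t>b}g(Z_t^*).
$$

*Proof.* Let $H$ be an edge objective or an entry of $\partial_\theta g$. With probability tending to one, $\max_t\|Z_t\|_\infty\le\log T$. Assumption 5 and Cauchy–Schwarz then give

$$
\sup_{\theta\in\Theta}\frac1{T_0}\sum_{t>b}|H(\theta,Z_t^*)-H(\theta,Z_t)|=\widetilde O_p\{(r_T/T)^{1/2}\}=o_p(1).
$$

We use the uniform law of Newey and McFadden (1994, Lemma 2.4). It states that iid averages converge uniformly over a compact parameter set to a continuous mean, provided that the summand has an integrable envelope and is almost surely continuous at each parameter value. Thus $T_0^{-1}\sum_{t>b}H(\theta,Z_t^*)\to_pEH(\theta,Z_t)$ uniformly on $\Theta$.

Suppose $\theta^*_{<j}$ is consistent. The objective of edge $j$ then converges uniformly to the function in Assumption 4, so $\theta_j^*$ is consistent. Induction proves consistency of $\theta^*$. All blocks are interior with probability tending to one, and then $\sum_{t>b}g(\theta^*,Z_t^*)=0$. The average Jacobian converges to $J$ uniformly on the segment from $\theta_0$ to $\theta^*$. Integrating along the segment and using $T_0/T\to1$ proves the result. ∎

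## B Joint Inference for the Copula and Terminal Margins

Assumption 2 is now in force. We show that the historical slope term in Proposition A.1 is negligible, linearize the terminal forecast, and derive the joint limit.

### B.1 Standardized design

The eigenvalues of $\Sigma_L$ lie in $[c,C]$. The upper bound follows from the geometric filter. For the lower bound, $L_t-E(L_t\mid\mathcal F_{t-p-1})$ is the image of $(\varepsilon_{t-1}',\ldots,\varepsilon_{t-p}')'$ under a block triangular matrix with identity diagonal blocks. This matrix has $p$ block rows and bounded blocks, so its inverse is bounded.

Write $x_t=\Gamma X_t$, where

$$
\Gamma=\begin{pmatrix}1&0\\ \mu&\Sigma_L^{1/2}\end{pmatrix},\qquad
X_t=\iota+\sum_{j\ge1}\Psi_j\varepsilon_{t-j},\qquad\|\Psi_j\|\le C\varrho^j .
$$

Then $EX_tX_t'=I$ and $\|\Gamma^{-1}\|^2\le Cd$. For a fixed equation $i$, put $\gamma_m=\Gamma'\delta_m$ and $H_m=\Gamma^{-1}V_m\Gamma^{-\prime}$. Let $\bar X_m$ be the mean of $X_1,\ldots,X_m$. We have $Q_m=\gamma_m'H_m\gamma_m$, $a_t=X_t'\gamma_{t-1}$, $\bar v_m=-(X_{m+1}-\bar X_m)'\gamma_m$, and

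$$
H_m\gamma_m=\sum_{s\le m}X_s\varepsilon_{is}-\Gamma^{-1}\beta,\qquad
\gamma_t-\gamma_{t-1}=H_{t-1}^{-1}X_t\,\frac{\varepsilon_{it}-a_t}{1+l_t}. \tag{B.1}
$$

Let $k=\lceil\log^2T\rceil$ and $\check X_t=\iota+\sum_{j\le k}\Psi_j\varepsilon_{t-j}$. The $L^4$ norm of $\|X_t-\check X_t\|$ decreases faster than every power of $T$. Minkowski's inequality and orthogonality of the innovations give

$$
E(v'\check X_t)^4\le C\|v\|^4,\qquad E\|\check X_t\|^4\le Cd^2,\qquad(1-1/T)I\preceq E\check X_t\check X_t'\preceq I .
$$

The moment bounds also hold for $X_t$, and $E\|\bar X_m-\iota\|^2\le Cd/m$.

**Lemma B.1 (Lower Gram bound).** *Let $m_0=\lceil d\log^7T\rceil$ and $\eta=2/\log T$. The event*

$$
\mathcal G=\Big\{\frac1m\sum_{s\le m}\check X_s\check X_s'\succeq(1-\eta)I\ \text{ for all }m_0\le m\le T\Big\}
$$

*has probability $1-O(T^{-5})$. Consequently, $\mathcal E=\{H_m\succeq mI/2\text{ for all }m_0\le m\le T\}$ has probability tending to one.*

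*Proof.* For iid nonnegative $Y_1,\ldots,Y_j$, Chernoff's method and the bound $e^{-x}\le1-x+x^2/2$ give

$$
P\Big\{\sum_{s\le j}Y_s\le j(EY_1-\eta/2)\Big\}\le\exp\{-j\eta^2/(8EY_1^2)\}.
$$

For a unit vector $v$, the variables $(v'\check X_s)^2$ are iid within each residue class modulo $k$. Each class contains at least $m/(2k)$ dates, so the bound is at most $\exp(-cd\log^3T)$. Take a union over the classes, the dates $m$, and a $T^{-3}$-net of the sphere with at most $e^{C\Lambda}$ points.

Outside an event of probability $O(T^{-5})$, $\max_s\|\check X_s\|\le T^2$. Passing from the net to the sphere then changes the root mean square of $v'\check X_s$ by at most $1/T$. This proves the first claim. The truncation bound gives the second. ∎

### B.2 Cancellation of historical slope errors

**Lemma B.2 (Slope cancellation).** *We have $\sum_{m=b}^{T-1}[\bar v_m]_1=\widetilde O_p(d)$.*

*Proof.* Dates $m<2m_0$ contribute at most $2m_0$. For $m\ge2m_0$, define

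$$
M_m=(\check X_{m+1}-\iota)'\gamma_{m-k}\,\mathbf 1\{H_{m-k}\succeq(m-k)I/2\}.
$$

The vector $\check X_{m+1}-\iota$ is centered and independent of $\mathcal F_{m-k}$. Hence $EM_m^2\le C\Lambda/m$ by Lemma A.2. Since $M_m$ is $\mathcal F_m$-measurable, terms at least $k$ dates apart are uncorrelated. Therefore $\sum M_m=\widetilde O_p(\sqrt d)$ and $\sum M_m^2=\widetilde O_p(d)$.

On $\mathcal E$, we have $-\bar v_m=M_m+R_m$, where

$$
R_m=(X_{m+1}-\check X_{m+1}+\iota-\bar X_m)'\gamma_m+(\check X_{m+1}-\iota)'(\gamma_m-\gamma_{m-k}). \tag{B.2}
$$

On this event, $\|\gamma_m\|^2\le2Q_m/m$. Cauchy–Schwarz for the first term, and (B.1) with Hölder's inequality for the second, give

$$
E(|R_m|\mathbf 1_{\mathcal E})\le\frac{\mathcal Ld}m+Cd\sum_{t=m-k+1}^m\frac1t\Big\{1+\Big(E\frac{a_t^2}{1+l_t}\Big)^{1/2}\Big\}.
$$

By Cauchy–Schwarz and Lemma A.2, the sum over $m$ is at most $\mathcal Ld+Ckd\{\log T+(\Lambda/m_0)^{1/2}\}\le\mathcal Ld$. The inequality $|[x+y]_1-x|\le|y|+x^2$ completes the proof. ∎

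### B.3 Terminal influences

Put $z=X_{T+1}-\iota$ and $\check z=\check X_{T+1}-\iota$, so that $\lambda_T=\|z\|^2$.

**Lemma B.3 (Terminal linearization).** *Equation (3.4) holds, $\widehat\lambda=\lambda_T+o_p(d)$, and*

$$
-\bar v_T=\frac1T\sum_{s\le T}z'X_s\varepsilon_{is}+o_p\{(d/T)^{1/2}\}=O_p\{(d/T)^{1/2}\}. \tag{B.3}
$$

*Proof.* *Fixed contrasts.* Let $v$ be nonrandom and bounded. The vectors $\check X_s\check X_s'v$ are independent at distance $k$ or more and have second moments at most $Cd$. Hence $\|(I-H_T/T)v\|=\widetilde O_p\{(d/T)^{1/2}\}$. Also $\|\gamma_T\|=\widetilde O_p\{(d/T)^{1/2}\}$. The identity

$$
\gamma_T=\frac1T\Big(\sum_{s\le T}X_s\varepsilon_{is}-\Gamma^{-1}\beta\Big)+(I-H_T/T)\gamma_T
$$

now proves (3.4), because the last $d-1$ coordinates of $\gamma_T$ are $\Sigma_L^{1/2}(\widehat\beta^L_{i,T}-\beta_i^L)$.

*The last updates.* For fixed $j\ge1$, let $\mathsf a_j=\max\{|a_t|:T-jk<t\le T\}$. Over any $O(k)$ final dates, the maxima of $\|X_t\|^2/d$, $|\varepsilon_{it}|$, and $T\|\gamma_t\|^2/d$ are $\widetilde O_p(1)$. In particular, $\mathsf a_j=\widetilde O_p(T)$. Write

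$$
a_t=\check X_t'\gamma_{t-1-k}+\check X_t'(\gamma_{t-1}-\gamma_{t-1-k})+(X_t-\check X_t)'\gamma_{t-1}.
$$

The two factors of the first term are independent, so its maximum over these dates is $\widetilde O_p(1)$. The last term is negligible. Applying (B.1) to the middle term on $\mathcal E$ gives

$$
\mathsf a_j\le\widetilde O_p(1)+\widetilde O_p(d/T)\,\mathsf a_{j+1}.
$$

Since $d/T\le T^{-\nu}$, finitely many iterations yield $\mathsf a_1=\widetilde O_p(1)$. Equations (B.1) and (B.2) then give

$$
-\bar v_T=\check z'\gamma_{T-k}+\widetilde O_p(d/T). \tag{B.4}
$$

*Removal of the inverse Gram matrix.* Put $m=T-k$,

$$
\mathsf H=\frac1m\sum_{s\le m}\check X_s\check X_s',\qquad S=\sum_{s\le m}\check X_s\varepsilon_{is}.
$$

For real $h\ge1-\eta$, we have $(1/h-1)^2\le|1/h-1|\le2(h-1+2\eta)$. Let $|\cdot|$ denote the matrix absolute value. Every random vector $v$ then satisfies

$$
E\{\mathbf 1_{\mathcal G}\,v'|\mathsf H^{-1}-I|v\}\le2\big\{Ev'\mathsf Hv-(1-2\eta)E\|v\|^2+E(\|v\|^2\mathbf 1_{\mathcal G^c})\big\}. \tag{B.5}
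$$

For $v=\check z$, the right side is $o(d)$, because $\check z$ is independent of $\mathsf H$, $E\mathsf H\preceq I$, and $E\|\check z\|^4\le Cd^2$.

For $v=S$, martingale orthogonality shows that $E\|S\|^2$ is of exact order $Td$. Fix $t$. The part of $S$ with $|s-t|>k$ is independent of $\check X_t$, so its inner product with $\check X_t$ has second moment at most $E\|S\|^2$.

For $|s-t|\le k$, write $\check X_t=X^\circ+\Psi_{t-s}\varepsilon_s$, with $\Psi_j=0$ for $j\le0$. The pair $(X^\circ,\check X_s)$ is independent of $\varepsilon_s$. The fourth-moment bounds therefore give $E(\check X_t'\check X_s\varepsilon_{is})^2\le Cd^2$. Combining the two parts and averaging over $t$,

$$
ES'\mathsf HS\le\{(E\|S\|^2)^{1/2}+Ckd\}^2=\{1+o(1)\}E\|S\|^2 .
$$

Also $E(\|S\|^2\mathbf 1_{\mathcal G^c})\le CT^2d\,P(\mathcal G^c)^{1/2}=o(Td)$. Thus (B.5) implies

$$
\|(\mathsf H^{-1}-I)S\|^2=o_p(Td),\qquad\check z'(\mathsf H^{-1}-I)\check z=o_p(d). \tag{B.6}
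$$

*Conclusion.* Both $H_m$ and $H_T$ are within $\widetilde O_p(d)$ of $m\mathsf H$. By Lemma B.1, both $TH_m^{-1}$ and $TH_T^{-1}$ are within $o_p(1)$ of $\mathsf H^{-1}$. Equations (B.1) and (B.6) give $\|\gamma_m-S/T\|=o_p\{(d/T)^{1/2}\}$.

This difference is independent of $\check z$, and $E\check z\check z'\preceq I$. Its inner product with $\check z$ is therefore also $o_p\{(d/T)^{1/2}\}$. Similarly, $\check z'S=O_p(\sqrt{Td})$. Undoing the truncation and restoring the last $k$ dates changes $\check z'S/T$ by $\widetilde O_p(d/T)$. With (B.4), this proves (B.3).

Finally, $\widehat\lambda=T(X_{T+1}-\bar X_T)'H_T^{-1}(X_{T+1}-\bar X_T)$ and $\|X_{T+1}-\bar X_T-\check z\|=o_p(1)$. The second part of (B.6) gives $\widehat\lambda=\lambda_T+o_p(d)$. ∎

### B.4 The joint array and the forecast state

Define

$$
\Xi_T=\frac1{\sqrt T}\sum_{s=1}^T\begin{pmatrix}-J^{-1}\{g(Z_s)+h_{T,s}W(Z_s)\}\\
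d^{-1/2}\big(\mathbf 1\{U_{is}\le u_{i,T}\}-u_{i,T}-f_i(e_{i,T})z'X_s\varepsilon_{is}\big)_{i\le n}\end{pmatrix}.
$$

The vector $\varsigma_T$ is tight because $E\lambda_T=d-1$ and $e_{i,T}=c_i-(\Gamma'\beta_i)'X_{T+1}$. Here $\Gamma'\beta_i$ is bounded, since it stacks $Ey_{it}$ and $\Sigma_L^{1/2}\beta_i^L$.

**Lemma B.4 (Mixed normal limit).** *If $\varsigma_T\Rightarrow\varsigma$ along a subsequence, then $(\Xi_T,\varsigma_T)\Rightarrow(\mathcal W(\varsigma)^{1/2}\mathcal N,\varsigma)$ along that subsequence. If $h_{T,s}$ is replaced by one, the same holds with the $\Sigma_W$ block deleted.*

*Proof.* Take bounded nonrandom sequences $\mathsf b$, $\mathsf c_i$, $u_i\in[0,1]$, and $v_i\perp\iota$. Consider the martingale differences

$$
Y_s=\mathsf b'\{g(Z_s)+h_{T,s}W(Z_s)\}+\sum_i\mathsf c_i(\mathbf 1\{U_{is}\le u_i\}-u_i)+\sum_iv_i'X_s\varepsilon_{is}.
$$

Changing the order of summation gives

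$$
\sum_sh_{T,s}=T_0,\qquad\sum_sh_{T,s}^2=2T_0-(2b-1)\sum_{m=b}^{T-1}m^{-1}.
$$

Since $b=o(T)$, the averages of $h_{T,s}-1$ and $(h_{T,s}-1)^2$ tend to zero and one. Writing $g+hW=\psi+(h-1)W$, we obtain $T^{-1}\sum_{s\le T-k}EY_s^2=\sigma_T^2+o(1)$, where

$$
\sigma_T^2=E\Big\{\mathsf b'\psi(Z_1)+\sum_i\mathsf c_i(\mathbf 1\{U_{i1}\le u_i\}-u_i)\Big\}^2+\mathsf b'\Sigma_W\mathsf b+\sum_{i,j}\Sigma_{ij}v_i'v_j .
$$

The conditional variance $E_{s-1}Y_s^2$ is a quadratic polynomial in $(v_i'X_s)_{i\le n}$, with nonrandom coefficients bounded by $\mathcal L$. After replacing $X_s$ by $\check X_s$, its time average has variance at most $\mathcal L/T$. Also $EY_s^4\le\mathcal L$, because $\varepsilon_s$ is independent of $X_s$.

A martingale array is asymptotically normal when its predictable variation converges in probability to a constant and the Lindeberg condition holds (Hall and Heyde, 1980, Corollary 3.1). Applying this along subsequences on which $\sigma_T^2$ converges gives

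$$
E\exp\Big(\mathrm iT^{-1/2}\sum_{s\le T-k}Y_s\Big)-\exp(-\sigma_T^2/2)\longrightarrow0. \tag{B.7}
$$

The coefficient sequences were arbitrary, so (B.7) is uniform over bounded coefficient sets.

In $\Xi_T$, delete the last $k$ summands. In both $\Xi_T$ and $\varsigma_T$, replace $X_{T+1}$ by $\check X_{T+1}$. These changes are $o_p(1)$. For the indicator terms, this follows from asymptotic equicontinuity of the uniform empirical process.

Now condition on $\varepsilon_{T-k+1},\ldots,\varepsilon_T$. The modified state is fixed, and the law of the earlier innovations is unchanged. Every linear combination of the modified array has the form in (B.7), with $v_i$ a bounded multiple of the tight vector $\check z/\sqrt d$. Its $\sigma_T^2$ is the corresponding quadratic form in (3.2), evaluated at the modified state. Uniformity in (B.7) and continuity of $\mathcal W$ give convergence of the joint characteristic function. ∎

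### B.5 Proof of Theorem 3.1

*Part (i).* Combine Proposition A.1 with Lemmas A.5 and B.2. Restoring the first $b$ scores adds $O_p(\sqrt b)=o_p(\sqrt T)$, and the leading sum is $O_p(\sqrt T)$. This proves (3.3). Lemma B.3 proves (3.4).

For (3.5), note that $\alpha_T^2\le\bar v_T^2+Q_T/T=\widetilde O_p(d/T)$. At $m=T$, the right side of (A.4) is

$$
\widetilde O_p\{(d/T)^{(1+\kappa)/2}+(d/T)^{3/4}\}=o_p\{(d/T)^{1/2}\}.
$$

Substituting (B.3) proves (3.5) for $|e|\le T$. For $|e|\ge T$, the tail probabilities are $O(T^{-2})$, $f(e)\to0$ uniformly by (A.3), and with probability tending to one no innovation lies in that region. Monotonicity of $G_T$ extends (3.5) to all $e$. The stated rate follows from (B.3) and $\sup_e|\mathbb F_T(e)-F(e)|=O_p(T^{-1/2})$.

*Part (ii).* Each term in (3.7) is positive semidefinite. Lemma A.5 gives $\widehat J\to_pJ$. For $H=\psi$ or $H=W$, Lemma A.1, Proposition A.1, and the uniform law give

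$$
\frac1{T_0}\sum_{t>b}\|H(\widehat\theta,\widehat Z_t)-H(\theta_0,Z_t)\|^2\to_p0 .
$$

Fix $\eta_0>0$. The indicators $\mathbf 1\{\widehat U_{it}\le\widehat u_i\}$ and $\mathbf 1\{U_{it}\le u_{i,T}\}$ can differ only if

$$
|\widehat U_{it}-U_{it}|>\eta_0,\quad\text{or}\quad|\widehat u_i-u_{i,T}|>\eta_0,\quad\text{or}\quad|U_{it}-u_{i,T}|\le2\eta_0 .
$$

By Proposition A.1, part (i), and the Glivenko–Cantelli theorem, the fraction of such dates is at most $4\eta_0+o_p(1)$. Thus $T_0^{-1}\sum_{t>b}\|\widehat\xi_t-\xi_t(u_T)\|^2\to_p0$. The uniform law over $u\in[0,1]^n$ and Cauchy–Schwarz prove consistency of the first term in (3.7) and of $\widehat\Sigma_W$.

The mean squared difference between terminal residuals and innovations is at most $Q_T/T=o_p(1)$ in each equation, so $\widehat\Sigma\to_p\Sigma$. Part (i) gives $\widehat D_f-D_f=O_p(\varpi^\kappa+\varpi)$. Lemma B.3 handles $\widehat\lambda/d$.

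*Part (iii).* The additional restriction gives $r_T\le T^{1/2-\nu/2}$. Part (i) then implies $\sqrt T\Delta_T=\Xi_T+o_p(1)$, and Lemma B.4 proves (3.6). The copula block of $\mathcal W$ equals $V_{\rm ar}$ at every state, so the copula limit holds along the full sequence. ∎

## C Inference for the Conditional Event Probability

### C.1 Proof of Theorem 3.2

It suffices to work along a subsequence on which $\varsigma_T\Rightarrow\varsigma$. Since $e_T$ is tight and $f_i>0$ for $i\in\mathcal I$, the coordinates $u_{i,T}$, $i\in\mathcal I$, lie in a compact subset of $(0,1)$ with arbitrarily high probability. The function $\Pi$ does not depend on the other coordinates.

By Theorem 3.1(i), both $\widehat\theta-\theta_0$ and $\widehat u-u_T$ are $O_p\{(d/T)^{1/2}\}$. Moreover, the remainder in (3.3) is $o_p\{(d/T)^{1/2}\}$. Lemma A.1 therefore gives

$$
\sqrt{T/d}\,(\widehat p_{T+1}-p_{T+1})=\nabla(\varsigma_T)'\Xi_T+o_p(1),\qquad
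\nabla(\varsigma_T)=\begin{pmatrix}d^{-1/2}\partial_\theta\Pi(\theta_0,u_T)\\ \partial_u\Pi(\theta_0,u_T)\end{pmatrix},
$$

where $\nabla$ is continuous. By Theorem 3.1(ii), $\widehat\tau_T^2/d=\tau^2(\varsigma_T)+o_p(1)$, where $\tau^2=\nabla'\mathcal W\nabla$.

We next show that $\tau^2(\varsigma)>0$ almost surely. From (3.2),

$$
\tau^2(\varsigma_T)=\frac1d\,\tau_0^2(u_T)+\frac{\lambda_T}d\,\omega'\Sigma\omega,\qquad\omega_i=f_i(e_{i,T})\,\partial_{u_i}\Pi(\theta_0,u_T),
$$

where

$$
\tau_0^2(u)\ge\operatorname{Var}\Big[-\partial_\theta\Pi'J^{-1}\psi(Z_1)+\sum_{i\in\mathcal I}\partial_{u_i}\Pi\;\mathbf 1\{Z_{i1}\le q(u_i)\}\Big].
$$

The first term in brackets is continuous in $Z_1$. The second has a nonzero jump across a hyperplane, by Lemma A.1. Since $Z_1$ has a positive density, $\tau_0^2(u)>0$. Also $\omega\ne0$ and $\Sigma\succ0$ at every finite state. It remains to show that $(1+\lambda_T)/d$ is bounded away from zero in probability.

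Write $y_T-Ey_T=\varepsilon_T+v$, where $v$ is $\mathcal F_{T-1}$-measurable. The component of $\varepsilon_T$ along $v$ has bounded second moment. Projecting orthogonally to $v$ gives

$$
C\lambda_T\ge\|y_T-Ey_T\|^2\ge\|\varepsilon_T\|^2-O_p(1).
$$

Assumption 6 now implies $d/(1+\lambda_T)=O_p(1)$, as required.

By Lemma B.4 and the continuous mapping theorem, the studentized statistic converges to $\nabla(\varsigma)'\mathcal W(\varsigma)^{1/2}\mathcal N/\tau(\varsigma)$. Given $\varsigma$, this variable is standard normal. The claims on coverage and on $\widehat\tau_T/\sqrt d$ follow. ∎

### C.2 Proof of Proposition 3.1

We reduce probability estimation to coefficient estimation and then use Assouad's hypercube argument. Let $\varepsilon_t\sim N(0,I_N)$, set $y_{jt}=\varepsilon_{jt}$ for $j\ge2$, and put $w_t=(y_{3t},\ldots,y_{Nt})'$. Consider the stationary models

$$
y_{1t}=\beta'w_{t-1}+\varepsilon_{1t},\qquad\beta\in\{-a,a\}^{N-2},\qquad a^2=\frac1{4\max(N,T)}.
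$$

Here $\|\mathcal A\|\le1/2$ and $\mathcal A^2=0$. The target copula is a Gaussian pair with $\theta_0=0$ and $\Theta=[-1/2,1/2]$. The assumptions hold as stated, and $p_{T+1}=\Phi(-\beta'w_T)/2$.

We may assume $\check p\in[0,1]$. Let $\mathcal D$ contain all the data except $w_T$. Under every $\beta$, the vector $w_T$ is standard normal and independent of $\mathcal D$. Gaussian integration by parts gives

$$
E(w_Tp_{T+1})=-c_0\beta,\qquad c_0=\{8\pi(1+\|\beta\|^2)\}^{-1/2}\ge(10\pi)^{-1/2}.
$$

The constant $c_0$ is the same throughout the family. Hence $\check\beta=-c_0^{-1}E(w_T\check p\mid\mathcal D)$ is a statistic. Bessel's inequality, applied conditionally on $\mathcal D$, gives

$$
E(\check p-p_{T+1})^2\ge c_0^2\,E\|\check\beta-\beta\|^2 .
$$

Two models that differ in one sign have Kullback–Leibler divergence $2Ta^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Under the uniform prior, each sign is therefore misidentified with probability at least $1/4$. Every such error contributes at least $a^2$ to the squared loss. The maximal risk is at least $c_0^2(N-2)a^2/4\ge c\min(1,d/T)$. ∎

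## D Ranking and the Archive Variance Cost

The ranks depend on the whole archive, so the martingale argument of Proposition A.1 does not apply to them directly. We use two further facts: ranking is monotone, and the dated PITs have few possible values.

*Proof of Theorem 3.3.* Put $q_j=q\{j/(T_0+1)\}$. Fix $i$, and let $Z_{(j)}$ and $\widehat Z_{(j)}$ be the order statistics of $Z_{it}$ and $\widehat Z_{it}$ over the retained dates.

*Distance from the true scores.* With probability tending to one, all $U_{it}$ lie in $[T^{-2},1-T^{-2}]$. The $j$th uniform order statistic has mean $u=j/(T_0+1)$ and variance at most $\underline u/T_0$. By (A.2), $\sum_j(Z_{(j)}-q_j)^2=\widetilde O_p(1)$. Sorting does not increase Euclidean distance. With $D_j=q_j-\widehat Z_{(j)}$, Proposition A.1 therefore gives

$$
\sum_jD_j^2=\widetilde O_p(r_T),\qquad\sum_{t>b}\|\widetilde Z_t-Z_t\|^2=\widetilde O_p(r_T). \tag{D.1}
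$$

The sequence $(D_j)$ is a difference of two monotone sequences bounded by $\log T$. Its total variation is at most $4\log T$.

*Reduction to the orthogonal score.* The function $W_i\circ q$ integrates to zero. Its size and variation on $[1/(T_0+1),T_0/(T_0+1)]$ are at most $\mathcal L$, and its integrals over the two end intervals are at most $\mathcal L/T$. A Riemann-sum comparison gives $\|\sum_jW_i(q_j)\|\le\mathcal L$. Thus $\sum_{t>b}g(\widetilde Z_t)$ is within $\mathcal L$ of $\sum_{t>b}\psi(\widetilde Z_t)$.

Put $\varphi_{it}=\partial_{z_i}\psi(Z_t)$. Taylor's theorem, Lemma A.1, and (D.1) yield

$$
\sum_{t>b}g(\widetilde Z_t)=\sum_{t>b}\psi(Z_t)+\sum_i\sum_{t>b}\varphi_{it}(\widehat Z_{it}-Z_{it})+\sum_i\sum_{t>b}\varphi_{it}(\widetilde Z_{it}-\widehat Z_{it})+\widetilde O_p(r_T). \tag{D.2}
$$

By (3.1), $\varphi_{it}$ has mean zero given $\mathcal H_{t-1}=\mathcal F_{t-1}\vee\sigma(Z_{it})$. Since $\widehat Z_{it}-Z_{it}$ is $\mathcal H_{t-1}$-measurable, the second term on the right is a martingale sum. It is $\widetilde O_p(\sqrt{r_T})$ by (A.7).

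*Sums over consecutive ranks.* The pairs $(\widehat U_{it},t)$ belong to a nonrandom set with at most $T^2$ elements. Order this set lexicographically, which is the order used for ranking. Fix an interval of the set and an integer $j\le T$. Let $\mathsf i_t$ indicate that $t$ is among the first $j$ retained dates whose pair lies in the interval.

The variable $\mathsf i_t$ is $\mathcal H_{t-1}$-measurable, and $\varphi_{it}$ has all moments. For each fixed $r\ge2$, Burkholder's inequality gives

$$
E\Big\|\sum_t\mathsf i_t\varphi_{it}\Big\|^r\le C_rE\Big(\sum_t\mathsf i_t\|\varphi_{it}\|^2\Big)^{r/2}\le C_r\,j^{r/2}\,T .
$$

There are at most $T^5$ choices of interval and $j$. Take $r>96/\nu$ and apply Markov's inequality with a union bound. With probability tending to one, the sum of $\varphi_{it}$ over every set of $j$ consecutive ranks has norm at most $T^{\nu/16}\sqrt j$, simultaneously for all $j$.

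*Summation by parts.* For coordinate $i$, the third term in (D.2) is $\sum_j\varphi_{(j)}D_j$, where $\varphi_{(j)}$ belongs to the date of rank $j$. Divide the ranks into consecutive blocks of length $j_0=\lceil\sqrt{Tr_T}\rceil$, with a possibly shorter last block.

Within a block $\mathcal B$, subtract from each $D_j$ the value of smallest magnitude in that block, and sum by parts. The bound on consecutive ranks gives

$$
\Big\|\sum_{j\in\mathcal B}\varphi_{(j)}D_j\Big\|\le T^{\nu/16}\Big\{\Big(\sum_{j\in\mathcal B}D_j^2\Big)^{1/2}+\sqrt{j_0}\sum_{j,\,j+1\in\mathcal B}|D_{j+1}-D_j|\Big\}.
$$

Add these bounds, using Cauchy–Schwarz, (D.1), and the total variation bound. The result is

$$
T^{\nu/16}\,\widetilde O_p\{(Tr_T/j_0)^{1/2}+j_0^{1/2}\}=\widetilde O_p(T^{1/2-\nu/16})=o_p(\sqrt T).
$$

*Completion.* Equation (D.2) now reads

$$
\sum_{t>b}g(\widetilde Z_t)=\sum_{t\le T}\psi(Z_t)+o_p(\sqrt T)+\widetilde O_p(r_T).
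$$

Lemma A.5 proves (3.8), and the iid central limit theorem gives the normal limit. None of these steps uses Assumption 2.

The proofs of Theorem 3.1(ii)–(iii) and Theorem 3.2 use the copula estimate only through its consistency and its expansion. They therefore apply to $\widetilde\theta$, with (3.8) and the unit-weight case of Lemma B.4. ∎
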